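# Nearly Minimax Regret without Burn-In for Linear Kernel MDPs with Finite Action Sets and I.I.D. Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard regret bounds for linear kernel (linear mixture) MDPs grow at least linearly in the feature dimension $d$, so they are vacuous for the first $d^2$ episodes. The matching lower bound, however, uses exponentially many actions. We study episodic linear kernel MDPs with $A\ge2$ actions, horizon $H\ge3$, dimension $d\ge2$, step-dependent parameters, fixed deterministic linear rewards and i.i.d. initial states. We prove that for **every** number of episodes $K$, the minimax expected regret is
$$\min\Big\{HK,\ H^2\sqrt{dK\log A},\ dH^{3/2}\sqrt K\Big\}$$
up to a factor polylogarithmic in $d$, $H$ and $K$. There is no additive term. With few actions, the number of episodes needed to learn is therefore nearly linear in $d$ at every accuracy. The middle bound is attained by a policy optimization algorithm that runs in polynomial time on finite state spaces. It uses optimistic sampling to bracket transition probabilities, and then cancels its own exploration bonus with an independent least-squares estimate.

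## 1. Introduction

Policy optimization (PO) methods improve a stochastic policy by small local updates. A basic question is how many episodes they need when they must also explore. Ishfaq et al. (2021) addressed it in linear kernel MDPs with Randomized Least Squares Policy Optimization (RLSPO), which takes the largest of several Gaussian perturbations of a least-squares prediction. Their regret bound is $\widetilde{\mathcal O}(d^{3/2}H^2\sqrt K)$. It exceeds the bound of the bonus-based method of Cai et al. (2020) by $\sqrt d$, a gap they attribute to randomization.

The usual benchmark for both methods is the rate $dH^{3/2}\sqrt K$ of Zhou et al. (2021). Its lower bound uses $2^{d-1}$ actions, whereas a softmax policy has to enumerate its actions. In linear bandits with $A$ actions, the rate improves to $\sqrt{dK\log A}$ up to logarithms. We ask whether unknown dynamics permit the same improvement, and whether it holds from the start of learning. The second part matters because a bound with an additive $d^2$ term is vacuous for the first $d^2/H$ episodes, whatever its leading term.

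In this paper, we answer both parts for expected regret, with fixed deterministic linear rewards and i.i.d. initial states. Our contributions are as follows:

- We propose *Debiased RLSPO* and prove that its regret is $\widetilde{\mathcal O}(H^2\sqrt{dK\log A})$ for every $K$.
- We prove a lower bound for every $K$, and a complementary upper bound for large action sets. For $d,A\ge2$ and $H\ge3$, these results determine the minimax regret in all four parameters, up to logarithms.
- We show that reweighted least squares with optimistic sampling gives computable Hellinger error bars. They hold with high probability at any fixed state-action pair, and their mean square under the sampling policy is $\widetilde{\mathcal O}(d/n)$ after $n$ episodes.

## 2. Background

We write $x=(s,a)$ and $\|y\|_\Lambda=\sqrt{y^\top\Lambda y}$. The symbol $\mathrm{clip}_{I}$ denotes projection onto an interval $I$. For nonnegative functions, $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. Variance and standard deviation under $P$ are $\mathrm{Var}_P$ and $\mathrm{sd}_P$. The letters $C,c$ denote positive absolute constants that may change between lines, and $\widetilde{\mathcal O}$ hides powers of $\log(2dHK)$. We set $0/0=0$.

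### 2.1. Linear Function Approximation in RL

The state space $\mathcal S$ carries a $\sigma$-finite measure $ds'$, and there are $A\ge2$ actions.

**Assumption 2.1** (Linear kernel MDP; Ayoub et al., 2020; Ishfaq et al., 2021)**.** There are known maps $\psi,\varphi$ with values in $\mathbb R^d$, and unknown vectors $\mu_h,w_h$, such that the transition density and deterministic reward at step $h$ are
$$p_h(x,s')=\psi(x,s')^\top\mu_h,\qquad r_h(x)=\varphi(x)^\top w_h\in[0,1].$$
Moreover, $\|\mu_h\|_2\le\sqrt d$, and $\|\int\psi(x,s')V(s')\,ds'\|_2\le\sqrt d$ for every $x$ and every $V:\mathcal S\to[0,1]$.

Taking $V$ to be the indicator of the set where a coordinate of $\psi$ is positive, or negative, gives $\int\|\psi\|_2\,ds'\le2d^{3/2}$. Hence the known function $q_0=\sqrt d\,\|\psi\|_2$ satisfies
$$p_h\le q_0,\qquad \int q_0(x,s')\,ds'\le2d^2.\tag{2.1}$$

**Assumption 2.2.** Initial states are drawn independently from a fixed unknown distribution $\nu$.

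Let $J(\pi)$ be the expected total reward of $\pi$, and let $J^*=\max_\pi J(\pi)$. We write $\mathrm{Regret}(K)$ for $KJ^*$ minus the learner's expected total reward in $K$ episodes. Further notation is in Appendix A.

## 3. Algorithm

Debiased RLSPO works in rounds, and each round uses only its own data. Its parameters are
$$L=\lceil4\log(2dHK)\rceil,\quad\delta=e^{-L},\quad\lambda=\frac{\delta^2}d,\quad\beta=M=3L,\quad\eta=\frac1{108H},\quad n=\Bigg\lceil\sqrt{\frac{L^3dK}{\log A}}\Bigg\rceil.$$

**Algorithm 1** Debiased RLSPO

1. Let $\pi^1$ be uniform. For $t=1,2,\dots$, repeat lines 2–6, stopping after $K$ episodes.
2. Play $\pi=\pi^t$ for $3L$ batches of $n$ episodes.
3. For each $h$ and $j=1,\dots,L$, fit the step-$h$ transitions of batch $j$ with weight $q_{j-1}$. Let $q_j=p_j^+$ be the resulting upper bracket (3.3).
4. For each $h$, fit each of batches $L+1,\dots,3L$ with weight $q_L$. Form $\widehat P_h$, $\widehat r_h$ and $\ell_h$.
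5. Set $\overline V_{H+1}=V_{H+1}=0$. For $h=H,\dots,1$, compute (3.6)–(3.8).
6. Update the policy by (3.1).

**Policy Improvement Step.** For a function $F$ of state-action pairs, define
$$\mathrm{soft}_hF(s)=\frac1\eta\log\sum_a\pi_h(a\mid s)\,e^{\eta F(s,a)}.$$
Given the critic $Q_h$ and its value $V_h=\mathrm{soft}_hQ_h$, the update is
$$\pi_h^{t+1}(a\mid s)=\pi_h^t(a\mid s)\exp\{\eta(Q_h(s,a)-V_h(s))\}.\tag{3.1}$$
The step size does not decrease with $K$.

**Weighted Least Squares.** A *fit* takes a weight function $q(x,s')\ge0$ and transitions $(x_i,s_i')_{i\le n}$. For positive definite $\Sigma$, let
$$\mathcal T(\Sigma)=\lambda I+\sum_{i=1}^n\int\frac{\psi\psi^\top}{q+\|\psi\|_{\Sigma^{-1}}}(x_i,s')\,ds'.$$
Iterate this map $L$ times from $\lambda I$ to obtain $\Lambda'$. Set $\Lambda=\mathcal T(\Lambda')$ and $\sigma=\|\psi\|_{(\Lambda')^{-1}}$. The fit returns an estimate and a leverage function,
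$$\widehat\mu=\Lambda^{-1}\sum_{i=1}^n\frac{\psi}{q+\sigma}(x_i,s_i'),\qquad\tau(x)=\int\frac{\sigma^2}{q+\sigma}(x,s')\,ds'.\tag{3.2}$$
On a finite state space, $\widehat\mu$ is a weighted ridge regression of the indicator of the next state.

**Optimistic Sampling.** The fit also draws $\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,\beta^2\Lambda^{-1})$ and returns the bracket
$$p^\pm=\mathrm{clip}_{[0,q_0]}\big(\psi^\top\widehat\mu\pm u\big),\qquad u=\max_{m\le M}|\psi^\top\xi_m|.\tag{3.3}$$
This is the sampling rule of RLSPO, applied to individual transition probabilities. A subscript $j$ indicates the output of batch $j$, and we suppress its dependence on $h$.

Let $\widehat P_h(x)$ have density proportional to $q_L(x,\cdot)$, or to $q_0(x,\cdot)$ if the former integrates to zero. Call $x$ *new* if $\varphi(x)$ is outside the span of the step-$h$ reward features in batch 1. Set $\widehat r_h(x)=1$ at new pairs. At other pairs the observed rewards determine $r_h(x)$, and we set $\widehat r_h(x)=r_h(x)$. The error bar and the bonus for a function $f$ are
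$$\ell_h(x)=\min\Big\{1,\ \mathrm{Hel}^2\big(p_L^+(x,\cdot),p_L^-(x,\cdot)\big)+\frac1K+\beta^2\max_{L<j\le2L}\tau_j(x)+\mathbf 1\{x\text{ new}\}\Big\},\tag{3.4}$$
$$b_h[f](x)=4\sqrt{\ell_h(x)}\ \mathrm{sd}_{\widehat P_h(x)}(f)+8H\ell_h(x).\tag{3.5}$$

**Policy Evaluation Step.** We first compute an optimistic reference from the first $2L$ batches. With $b_h=b_h[\overline V_{h+1}]$, let
$$\overline Q_h=\min\{H-h+1,\ \widehat r_h+\widehat P_h\overline V_{h+1}+2b_h\},\qquad\overline V_h=\mathrm{soft}_h\overline Q_h.\tag{3.6}$$
Call $x$ *saturated* if $\overline Q_h(x)=H-h+1$.

The last $L$ batches are used to cancel the bonus. Define
$$y_h(x)=\int\psi(x,s')\big(\overline V_{h+1}(s')-\widehat P_h\overline V_{h+1}(x)\big)\,ds',$$
so that $y_h^\top\mu_h=(P_h-\widehat P_h)\overline V_{h+1}$. At an unsaturated $x$, take the first $j\in\{2L+1,\dots,3L\}$ with $\beta^2\tau_j(x)\le\ell_h(x)$, and define the correction
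$$G_h(x)=2b_h(x)-\mathrm{clip}_{[-2b_h(x),\,2b_h(x)]}\big(y_h(x)^\top\widehat\mu_j\big).\tag{3.7}$$
Set $G_h(x)=0$ if $x$ is saturated or no such $j$ exists. Finally, with $D_{h+1}=V_{h+1}-\overline V_{h+1}$, let
$$Q_h=\overline Q_h-G_h+\min\{0,\ \widehat P_hD_{h+1}+b_h[D_{h+1}]\},\qquad V_h=\mathrm{soft}_hQ_h.\tag{3.8}$$

## 4. Main Result

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for every $K\ge1$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le CH^2\sqrt{dK\log A}\ \log^{5/2}(2dHK).$$

Two further results complete the characterization.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, for every $K\ge1$, the optimistic maximum likelihood algorithm of Appendix F satisfies
$$\mathrm{Regret}(K)\le CdH^{3/2}\sqrt K\,\log(2dHK).$$

**Theorem 4.3.** Let $d,A\ge2$, $H\ge3$ and $K\ge1$. For every algorithm there is an MDP satisfying Assumptions 2.1 and 2.2 on which
$$\mathrm{Regret}(K)\ge c\min\big\{HK,\ H^2\sqrt{dK\log A},\ dH^{3/2}\sqrt K\big\}.$$

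Since regret never exceeds $HK$, this minimum is the minimax regret up to a factor $C\log^{5/2}(2dHK)$. In particular, Algorithm 1 is nearly minimax for every $K$ when $H\log A\le d$.

**Remark 4.4.** Consider the policy of a uniformly chosen episode of Algorithm 1. For every $\varepsilon\in(0,H]$, it is $\varepsilon$-optimal in expectation after $\widetilde{\mathcal O}(dH^4\log A/\varepsilon^2)$ episodes. If $\mathcal S$ is finite, the algorithm uses $\mathrm{poly}(|\mathcal S|,A,d,H,K)$ operations, counting arithmetic, elementary functions and Gaussian draws at unit cost. In general it needs the integrals over $s'$ in Section 3, which are more demanding than those of RLSPO. The regret does not depend on $|\mathcal S|$.

**Remark 4.5.** Ishfaq et al. (2021) state a high-probability bound and allow adversarial initial states. Theorem 4.1 does neither. Some restriction on initial states is to be expected: with adaptively chosen contexts, linear bandits with $d$ actions have regret $\Omega(d^{3/4}\sqrt K)$ for $K\ge d^2$ (Jin, 2026). Also, Algorithm 1 converts its samples into a bonus, so it is not pure Thompson Sampling.

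### 4.1. Proof and key lemmas

If $\log A>L^3dK$ or $3Ln>K$, Theorem 4.1 follows from $\mathrm{Regret}(K)\le HK$. We assume from now on that neither holds, which implies $L\ge4$. The following lemmas concern one round, conditionally on earlier rounds. Let $\mathcal G$ be generated by the first $2L$ batches and their Gaussian draws.

The first lemma concerns a $\mathcal G$-measurable set of *valid* pairs at each step, specified in Definition C.2. Its guarantee is pointwise in $x$, which avoids a union bound over $\mathbb R^d$. It is uniform in $f$, which lets every episode be used at all $H$ steps.

**Lemma 4.6** (Error bars)**.** For each $h$:

1. Every fixed $x$ is valid with probability at least $1-1/K$.
2. At a valid pair, every $f$ with values in an interval of length $2H$ satisfies
$$|(P_h-\widehat P_h)f|\le b_h[f]\le4\sqrt{\ell_h}\,\mathrm{sd}_{P_h}(f)+24H\ell_h.$$
If also $\ell_h(x)<1$, then $\int q_L(x,s')\,ds'\le4$.
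3. $\mathbb E\,\mathbb E_\pi[\ell_h(x_h)]\le CL^4d/n$.

Define the prediction errors
$$\overline e_h=\overline Q_h-r_h-P_h\overline V_{h+1},\qquad e_h=Q_h-r_h-P_hV_{h+1}.$$
Let $\zeta_h=\overline e_h-G_h$ at valid unsaturated pairs, and $\zeta_h=0$ elsewhere.

**Lemma 4.7** (Prediction errors)**.** Everywhere, $|Q_h|\le\overline Q_h\le H$ and $|V_h|\le\overline V_h$. At valid pairs,
$$0\le\overline e_h\le3b_h,\qquad e_h\ge-3\overline e_h,\qquad|e_h|\le3b_h+2b_h[D_{h+1}],\tag{4.1}$$
$$\zeta_h\le e_h\le\zeta_h+144H\ell_h+2b_h[D_{h+1}].\tag{4.2}$$

The next lemma shows that $\zeta_h$ is nearly centered. By (4.2), the critic is then optimistic in expectation, up to a negligible error.

**Lemma 4.8** (Small bias)**.** For every fixed $x$ and $h$, we have $\mathbb E\big|\mathbb E[\zeta_h(x)\mid\mathcal G]\big|\le CH/K$.

The last lemma shows that the remaining cost is linear in $\ell_h$, although the bonus scales as $\sqrt{\ell_h}$.

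**Lemma 4.9** (Second-order cost)**.**
$$\tfrac12\big(J^*-J(\pi)\big)\le\mathbb E[J^*-\nu V_1]+CH^2L^4d/n.$$

The first term on the right sums to $O(H^2\log A)$ over all rounds. Each round has $3Ln$ episodes, and balancing the two terms gives Theorem 4.1. The proofs are in Appendices D and E.

## 5. Conclusion and future work

For linear kernel MDPs with fixed deterministic rewards and i.i.d. initial states, we determined the minimax expected regret up to logarithms, for every number of episodes and actions. With few actions, policy optimization attains it, with a $\sqrt d$ dependence on the dimension. Our analysis does not cover adversarial rewards or adversarial initial states. It would also be useful to attain the same bound using only the value integrals that RLSPO requires.

## A. Background in Episodic Reinforcement Learning

An episode starts at $s_1\sim\nu$. At step $h\le H$, the learner chooses $a_h$, then observes $r_h(x_h)$ and $s_{h+1}\sim p_h(x_h,\cdot)$. We write $P_hf(x)=\int p_h(x,s')f(s')\,ds'$ and $\nu f=\int f\,d\nu$. The optimal values satisfy $V_h^*=\max_a(r_h+P_hV^*_{h+1})$ with $V^*_{H+1}=0$, and $\pi^*$ is a fixed optimal policy.

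The operator $\mathbb E_\pi$ averages over an independent trajectory of $\pi$, holding the learner's data fixed. The operator $\mathbb E$ averages over those data.

## B. Related Work

**Regret in linear kernel MDPs.** Table 1 lists the closest bounds that do not depend on $|\mathcal S|$. The earlier ones are at least linear in $d$. In tabular MDPs, minimax regret without burn-in was established by Zhang et al. (2024).

| Work | Regret, up to logarithms | Policy based | Qualification |
|---|---|---|---|
| Ishfaq et al. (2021) | $d^{3/2}H^2\sqrt K$ | Yes | Allows adversarial initial states |
| Cai et al. (2020) | $dH^2\sqrt K$ | Yes | Allows adversarial rewards |
| Zhou et al. (2021) | $dH^{3/2}\sqrt K$ | No | $d\ge H$, large $K$ |
| Goo & Hong (2026) | $dH^{3/2}\sqrt K$ | No | Bayesian regret |
| Theorem 4.1 | $H^2\sqrt{dK\log A}$ | Yes | Every $K$, i.i.d. initial states |

Table 1: Regret bounds for linear kernel MDPs.

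**Finite action sets.** Auer (2002) and Chu et al. (2011) obtain $\sqrt d$ regret in linear bandits by preserving independence and using pointwise confidence bounds. We follow that principle. Dai et al. (2023) obtain $\sqrt d$ regret for MDPs with linear $Q$-functions, given a simulator. Without a simulator, the bound of Levy et al. (2026) for adversarial linear MDPs, a different model, is superlinear in $d$.

**Techniques.** Optimistic sampling is taken from Ishfaq et al. (2021), and fresh on-policy batches follow Liu et al. (2023). Log-sum-exp values and their telescoping appear in Azar et al. (2012) and Neu et al. (2017). Li & Tsuchiya (2026) use them to sharpen horizon dependence. Variance-dependent bonuses appear in Azar et al. (2017), and the split into a reference and a difference in Zhang et al. (2020). Weighting by both variance and uncertainty follows Zhou & Gu (2022). The map $\mathcal T$ adapts the Lewis weight iteration of Cohen & Peng (2015), and Lemma H.2 is a standard BMO martingale estimate (Kazamaki, 1994).

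Theorem 4.2 has the leading term of Zhou et al. (2021). Its proof combines optimistic maximum likelihood (Liu et al., 2022) with a Hellinger change of measure, as in Wang et al. (2025). Theorem 4.3 combines the hypercube construction used by Zhou et al. (2021) with a splitting over contexts, as in Chu et al. (2011).

## C. Definitions

In Appendices C and D we fix $h$ and write $p=p_h$ and $\mu=\mu_h$.

**Definition C.1** (Adequate fits and good transitions)**.** A fit is *adequate* if
$$\sum_{i=1}^n\int p(x_i,s')\,\mathbf 1\{q(x_i,s')<p(x_i,s')\}\,ds'\le1.$$
A transition $(x,s')$ is *good* for the fit if $|\psi^\top(\widehat\mu-\mu)|\le u\le\kappa\sigma$ at $(x,s')$, where $\kappa=2\beta\sqrt L$.

Adequacy depends only on $q$ and the $x_i$. At a good transition, $p^-\le p\le p^+$.

**Definition C.2** (Valid pairs)**.** Let $\chi(x)$ be the integral of $q_0(x,s')$ over those $s'$ for which $(x,s')$ fails to be good in at least one of fits $1,\dots,L$. The pair $x$ is *valid* if $\chi(x)\le1/K$.

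## D. Concentration Bounds

### D.1. A single fit

**Lemma D.1.** We have $\|\psi\|_{\Lambda^{-1}}\le\sigma$. If $x_1,\dots,x_n,x$ are i.i.d. and independent of $q$, then $\mathbb E\min\{1,\tau(x)\}\le16d/n$.

*Proof.* If $\Sigma\preceq\alpha\Sigma'$ with $\alpha\ge1$, comparing denominators gives $\mathcal T(\Sigma)\preceq\sqrt\alpha\,\mathcal T(\Sigma')$. Thus $\mathcal T$ is monotone. Its iterates from $\lambda I$ increase, so $\Lambda'\preceq\Lambda$, which proves the first claim.

The same inequality shows that $\mathcal T$ is a $\frac12$-contraction for the complete metric
$$\mathrm{dist}(\Sigma,\Sigma')=\min\{\log\alpha:\ \alpha^{-1}\Sigma'\preceq\Sigma\preceq\alpha\Sigma'\}.$$
Let $\Lambda_*$ be its fixed point. We have $\|\Lambda_*\|\le\lambda+2nd^{3/2}\|\Lambda_*\|^{1/2}$, so $\|\Lambda_*\|\le9K^2d^3$ and $\mathrm{dist}(\lambda I,\Lambda_*)\le3L$. Hence $\mathrm{dist}(\Lambda',\Lambda_*)\le3L2^{-L}\le\log4$.

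Let $\Lambda_+$ be the fixed point for all $n+1$ pairs. Define $\sigma_+=\|\psi\|_{\Lambda_+^{-1}}$, and define $\tau_+$ from $\sigma_+$ as in (3.2). The $n+1$ values of $\tau_+$ sum to $\mathrm{tr}(I-\lambda\Lambda_+^{-1})\le d$. By exchangeability, $\mathbb E\tau_+(x)\le d/(n+1)$.

If $\tau_+(x)\le\frac12$, the summand contributed by $x$ is at most $\frac12\Lambda_+$. Therefore $\mathrm{dist}(\mathcal T(\Lambda_+),\Lambda_+)\le\log2$, and contraction gives $\mathrm{dist}(\Lambda_*,\Lambda_+)\le\log4$. It follows that $\sigma\le4\sigma_+$ and $\tau(x)\le16\tau_+(x)$. If $\tau_+(x)>\frac12$, then $\min\{1,\tau(x)\}\le2\tau_+(x)$. □

**Lemma D.2.** Condition on $q$ and $x_1,\dots,x_n$. Suppose that the fit is adequate and that the $s_i'$ are independent with densities $p(x_i,\cdot)$. For fixed $y$, put $W=\|y\|_{\Lambda^{-1}}$ and $X=y^\top(\widehat\mu-\mu)$. Then
$$|\mathbb EX|\le\delta W,\qquad\mathbb EX^2\le3W^2,\qquad\mathbb P(|X|>\beta W)\le2\delta.$$
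Moreover, each fixed transition is good with probability at least $1-4\delta$.

*Proof.* Let $Z_i=y^\top\Lambda^{-1}\psi/(q+\sigma)$, evaluated at $(x_i,s_i')$. Since $p=\psi^\top\mu$,
$$\sum_i\mathbb EZ_i=y^\top\Lambda^{-1}(\Lambda-\lambda I)\mu.$$
Thus $|\mathbb EX|=\lambda|y^\top\Lambda^{-1}\mu|\le\sqrt{\lambda d}\,W=\delta W$.

Lemma D.1 gives $|Z_i|\le W$. Splitting according to whether $p\le q$, and using adequacy,
$$\sum_i\mathbb EZ_i^2\le\sum_i\int\frac{(y^\top\Lambda^{-1}\psi)^2}{q+\sigma}(x_i,s')\,ds'+W^2\le2W^2.$$
This proves the second moment bound. By Bernstein's inequality, $|X|\le(2\sqrt L+\frac43L+\delta)W\le\beta W$ with probability at least $1-2\delta$.

For $y=\psi(x,s')\neq0$, the ratio $u/(\beta W)$ is the largest absolute value of $3L$ standard Gaussians. It is below $1$ with probability at most $0.69^{3L}\le\delta$. It is above $2\sqrt L$ with probability at most $6Le^{-2L}\le\delta$. Since $W\le\sigma$, the last claim follows. It is trivial when $\psi(x,s')=0$. □

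### D.2. Proof of Lemma 4.6

*Proof.* **Part 1.** Fit 1 is adequate by (2.1). Each later fit takes its weight from an earlier one, and its pairs $x_i$ are independent of that earlier fit. The event $q<p$ requires a transition that was not good. By Lemma D.2, Fubini's theorem and Markov's inequality, the probability that the earlier fit is adequate and the later one is not is at most $4n\delta$. Consequently,
$$\mathbb P(\text{some fit is inadequate})\le12Ln\delta\le4K\delta\le1/K.\tag{D.1}$$
A fixed transition therefore fails to be good in one of the first $L$ fits with probability at most $4K\delta+4L\delta\le6K\delta$. By (2.1), $\mathbb E\chi(x)\le12d^2K\delta\le K^{-2}$. Markov's inequality proves Part 1.

**Part 2.** Write $\omega(x)=\mathrm{Hel}^2(p_L^+,p_L^-)$. The bracket contains $p$ at good transitions, and both $p$ and $q_L$ lie in $[0,q_0]$ everywhere. At a valid pair with $\ell_h<1$, we therefore have
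$$\mathrm{Hel}^2(p,q_L)\le\omega+\chi\le\ell_h.$$
In particular, $(\int q_L)^{1/2}\le1+\sqrt{\ell_h}\le2$.

Let $\widehat p$ be the density of $\widehat P_h$. Then $\sqrt{\widehat p}$ is the unit vector of $L^2$ nearest to $\sqrt{q_L}$, and $\sqrt p$ is also a unit vector. The triangle inequality gives $\mathrm{Hel}(p,\widehat p)\le2\sqrt{\ell_h}$. This bound is trivial when $\ell_h=1$. Lemma H.1 with $B=2H$ now gives both inequalities of Part 2.

**Part 3.** At a good transition of any fit, put $U=\kappa\sigma$ and $m=\max\{p,U\}$. Since $p^+-p^-\le2U$ and $p^+\ge p$,
$$\big(\sqrt{p^+}-\sqrt{p^-}\big)^2\le\frac{4U^2}m\le\frac14\big(\sqrt q-\sqrt p\big)^2+104\kappa^2\frac{\sigma^2}{q+\sigma}.\tag{D.2}$$
For the second inequality, if $q\le25m$, then $q+\sigma\le26m$. Otherwise, $(\sqrt q-\sqrt p)^2\ge16m\ge16U^2/m$.

Apply (D.2) successively at transitions that are good in all of the first $L$ fits. At these transitions, $(\sqrt{q_j}-\sqrt p)^2\le(\sqrt{p_j^+}-\sqrt{p_j^-})^2$. Integrating gives
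$$\omega(x)\le2d^24^{-L}+104\kappa^2\sum_{j\le L}\tau_j(x)+\chi(x).$$
Among $n+1$ vectors in $\mathbb R^d$, at most $d$ lie outside the span of the others. By exchangeability, an independent on-policy pair is new with probability at most $d/n$. Substitute these bounds in (3.4), truncate each $\tau_j$ at $1$, and apply Lemma D.1. Since $\kappa^2=36L^3$ and $1/K\le d/n$, Part 3 follows. □

### D.3. Proof of Lemma 4.7

*Proof.* We prove the range bounds by backward induction. Clearly $0\le\overline Q_h,\overline V_h\le H-h+1$. Suppose that $|V_{h+1}|\le\overline V_{h+1}$, so $D_{h+1}\in[-2H,0]$. Since $G_h\ge0$, we have $Q_h\le\overline Q_h$ and $V_h\le\overline V_h$.

Also $2\overline Q_h-G_h\ge2\widehat P_h\overline V_{h+1}$, because $G_h\le4b_h$ at unsaturated pairs and $G_h=0$ at saturated ones. The minimum in (3.8) is at least $\widehat P_hD_{h+1}$. Hence
$$Q_h+\overline Q_h\ge\widehat P_h(V_{h+1}+\overline V_{h+1})\ge0.$$
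Jensen's inequality gives $V_h+\overline V_h\ge0$, completing the induction.

Now fix a valid pair, and write $b=b_h$, $\ell=\ell_h$ and $z=(P_h-\widehat P_h)\overline V_{h+1}$. Lemma 4.6 gives $|z|\le b$. Together with $P_hD_{h+1}\le0$, it also gives
$$0\le e_h-(\overline e_h-G_h)\le2b_h[D_{h+1}].\tag{D.3}$$

**Unsaturated pairs.** Here $\ell<1$, so $\widehat r_h=r_h$ and $\overline e_h=2b-z\in[b,3b]$. Since $0\le G_h\le4b\le4\overline e_h$, all claims follow from (D.3).

**Saturated pairs.** Here $G_h=\zeta_h=0$ and $\overline e_h\ge0$. By (D.3), it suffices to show $\overline e_h\le\min\{3b,144H\ell\}$. This is immediate if $\ell=1$. Otherwise, saturation gives $\overline e_h\le2b-z\le3b$ and $\widehat P_h(H-h-\overline V_{h+1})\le2b$. The function $H-h-\overline V_{h+1}$ takes values in $[0,H]$, so its variance under $\widehat P_h$ is at most $2Hb$. Therefore
$$b\le4\sqrt{2H\ell b}+8H\ell\le b/2+24H\ell,$$
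and $3b\le144H\ell$. □

### D.4. Proof of Lemma 4.8

*Proof.* Enlarge $\mathcal G$ to $\mathcal G'$ by revealing only the step-$h$ state-action pairs of the last $L$ batches. By Jensen's inequality, it suffices to prove the claim for $\mathcal G'$. Given $\mathcal G'$, the vector $y_h(x)$ and the index $j$ in (3.7) are fixed, and the next states in batch $j$ are independent with their true laws. We need only consider valid unsaturated $x$. There $\ell_h<1$, $b_h\le H/2$ and $|\zeta_h|\le2H$.

Given the first $L$ fits, the numbers $\tau_{L+1}(x),\dots,\tau_{3L}(x)$ are i.i.d. If no index qualifies in (3.7), each of the last $L$ exceeds each of the first $L$. This has probability at most $\binom{2L}L^{-1}\le2^{-L}\le1/K$. By (D.1), the outcomes with no qualifying index or with an inadequate fit contribute at most $4H/K$.

On the other outcomes, write $f=\overline V_{h+1}-\widehat P_h\overline V_{h+1}(x)$ and $W=\|y_h(x)\|_{\Lambda_j^{-1}}$. Split the integral according to whether $\sigma_j\le q_L$, and use Cauchy–Schwarz on the first part:
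$$W\le\int\sigma_j|f|\le\Big(2\tau_j\int q_Lf^2\Big)^{1/2}+2H\tau_j.$$
Since $\int q_L\le4$ and $\beta^2\tau_j\le\ell_h$, we obtain $\beta W\le b_h$.

Let $z=y_h^\top\mu$ and $X=y_h^\top(\widehat\mu_j-\mu)$. Then $\zeta_h=\mathrm{clip}_{[-2b_h,2b_h]}(z+X)-z$. As $|z|\le b_h$,
$$|\zeta_h-X|\le|X|\,\mathbf 1\{|X|>\beta W\}.$$
Lemma D.2 and Cauchy–Schwarz give $|\mathbb E[\zeta_h\mid\mathcal G']|\le(\delta+\sqrt{6\delta})W\le CH/K$. □

## E. Regret Bound

### E.1. Proof of Lemma 4.9

*Proof.* In Steps 1–4, all data of the round are fixed.

**Step 1: a stopped process.** Follow $\pi$, but at the first invalid pair give reward zero and move to an absorbing state on which all functions vanish. Write $\widetilde{\mathbb E}$ for expectation over this process. Until Step 5, the symbols $r_h,P_h,\overline e_h,e_h$ refer to it, and we reset $\ell_h=1$ at invalid pairs.

Nothing changes at valid pairs. At invalid pairs, $\overline e_h=\overline Q_h$ and $e_h=Q_h$, so $|e_h|\le\overline e_h\le H\ell_h$. Put $v_h=\mathrm{Var}_{P_h}\overline V_{h+1}+\mathrm{Var}_{P_h}V_{h+1}$. Lemmas 4.6 and 4.7 then give, at every pair,
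$$\overline e_h\ge0,\qquad e_h\ge-3\overline e_h,\qquad\overline e_h+|e_h|\le C\big(\sqrt{\ell_hv_h}+H\ell_h\big).\tag{E.1}$$
Define $\Delta_h(s,a)=V_h^*(s)-r_h(s,a)-P_hV^*_{h+1}(s,a)\ge0$, and
$$R=\widetilde{\mathbb E}\sum_h\Delta_h=J^*-\widetilde{\mathbb E}\sum_hr_h\ \ge\ J^*-J(\pi),\qquad\mathcal L=\widetilde{\mathbb E}\sum_h\ell_h.$$
In the terminology of Lemma H.2, $\Delta$ is $H$-summable.

**Step 2: summability.** Let $(F,U,\rho)$ stand for either $(\overline Q,\overline V,\overline e)$ or $(Q,V,e)$. Write $\pi F_h(s)=\sum_a\pi_h(a\mid s)F_h(s,a)$ and $g_h=U_h-\pi F_h$, with $g_{H+1}=0$. Jensen's inequality, and $e^z\le1+z+z^2$ for $|z|\le1$, give
$$0\le g_h\le\min\{2H,\ \eta\,\mathrm{Var}_{\pi_h}F_h\}.\tag{E.2}$$
Unrolling the definitions,
$$F_h(x)=\widetilde{\mathbb E}\Big[\sum_{j\ge h}(r_j+\rho_j+g_{j+1})\ \Big|\ x_h=x\Big].\tag{E.3}$$
For the reference, all terms in (E.3) are nonnegative, so $\overline e$ is $H$-summable. For either triple, $|\rho|\le\rho+6\overline e$. By (E.2) and (E.3), $r+|\rho|+g$ is therefore $9H$-summable.

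Start from $x_h$ and reveal states and actions one at a time. The conditional expectations of $\sum_{j\ge h}(r_j+\rho_j+g_j)$ form a martingale with increments
$$U_{j+1}(s_{j+1})-P_jU_{j+1}(x_j)\qquad\text{and}\qquad F_{j+1}(x_{j+1})-\pi F_{j+1}(s_{j+1}).$$
By orthogonality of the increments and Lemma H.2, the sequence $\mathrm{Var}_{P_h}U_{h+1}$ is $2(9H)^2$-summable. Thus $v$ is $(18H)^2$-summable.

**Step 3: the accumulated error.** We claim that
$$\widetilde{\mathbb E}\Big(\sum_h|\rho_h|\Big)^2\le CH^2\mathcal L.\tag{E.4}$$
By (E.1), we can write $|\rho_h|=\rho_h'+\rho_h''$ with $0\le\rho_h'\le C\sqrt{\ell_hv_h}$ and $0\le\rho_h''\le CH\ell_h$. The sequence $\rho''$ is $9H$-summable, so Lemma H.2 bounds the second moment of its sum by $CH^2\mathcal L$.

For $Y_h=\sum_{j\le h}\rho_j'$, Cauchy–Schwarz and Lemma H.2 give
$$\widetilde{\mathbb E}Y_H^2\le2\,\widetilde{\mathbb E}\sum_hY_h\rho_h'\le C\sqrt{\mathcal L}\,\Big(\widetilde{\mathbb E}\sum_hY_h^2v_h\Big)^{1/2}\le CH\sqrt{\mathcal L}\,\big(\widetilde{\mathbb E}Y_H^2\big)^{1/2}.$$
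This proves (E.4).

**Step 4: comparison with the optimal value.** Apply the martingale argument of Step 2 to $\sum_h(\rho_h+g_h-\Delta_h)$. Given either $s_h$ or $x_h$, the expectation of $\sum_{j\ge h}(r_j+\Delta_j)$ is $V_h^*(s_h)$. The action increments are therefore unchanged, while $U-V^*$ replaces $U$ in the state increments. Hence
$$\mathcal E_U:=\widetilde{\mathbb E}\sum_h\Big[\mathrm{Var}_{\pi_h}F_h+\mathrm{Var}_{P_h}(U_{h+1}-V^*_{h+1})\Big]\le\widetilde{\mathbb E}\Big(\sum_h(\rho_h+g_h-\Delta_h)\Big)^2.$$
By (E.4), (E.2) and Lemma H.2, the right side is at most $3(CH^2\mathcal L+18H\eta\,\mathcal E_U+2HR)$. Since $54H\eta=\frac12$,
$$\mathcal E_U\le12HR+CH^2\mathcal L.\tag{E.5}$$

Now take the triple $(Q,V,e)$. Equation (E.3) gives
$$R=J^*-\nu V_1+\widetilde{\mathbb E}\sum_h(e_h+g_h).$$
By (E.2) and (E.5), $\widetilde{\mathbb E}\sum_hg_h\le R/9+CH\mathcal L$. By (4.2), Lemma 4.6 and the AM–GM inequality,
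$$e_h\le\zeta_h+\frac{\mathrm{Var}_{P_h}D_{h+1}}{192H}+CH\ell_h.$$
This also holds at invalid pairs. Since $D=(V-V^*)-(\overline V-V^*)$,
$$\widetilde{\mathbb E}\sum_h\mathrm{Var}_{P_h}D_{h+1}\le2\mathcal E_V+2\mathcal E_{\overline V}\le48HR+CH^2\mathcal L.$$
Combining these bounds, and using $\frac19+\frac14\le\frac12$, we obtain
$$\tfrac12R\le J^*-\nu V_1+\widetilde{\mathbb E}\sum_h\zeta_h+CH\mathcal L.\tag{E.6}$$

**Step 5: averaging over the data.** For a fixed trajectory of $\pi$, whether the process has stopped before step $h$ is $\mathcal G$-measurable. By Lemma 4.8,
$$\mathbb E\,\widetilde{\mathbb E}\zeta_h\le\mathbb E_\pi\,\mathbb E\big|\mathbb E[\zeta_h(x_h)\mid\mathcal G]\big|\le CH/K.$$
In terms of the original error bars, $\mathcal L\le\sum_h\mathbb E_\pi[\ell_h+\mathbf 1\{x_h\text{ invalid}\}]$. Lemma 4.6 gives $\mathbb E\mathcal L\le CHL^4d/n$. Taking expectations in (E.6) completes the proof. □

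### E.2. Proof of Theorem 4.1

*Proof.* Let $N\le K/(3Ln)$ be the number of complete rounds. By (3.1), for every pair and step,
$$\sum_{t=1}^N\big(Q_h^t(s,a)-V_h^t(s)\big)=\frac1\eta\log\frac{\pi_h^{N+1}(a\mid s)}{\pi_h^1(a\mid s)}\le\frac{\log A}\eta.$$
Telescoping along a trajectory of $\pi^*$ gives
$$J^*-\nu V_1^t=\mathbb E_{\pi^*}\sum_h(Q_h^t-V_h^t)-\mathbb E_{\pi^*}\sum_he_h^t.$$
We have $e_h^t\ge\zeta_h^t$ at valid pairs and $e_h^t\ge-2H$ everywhere. Lemmas 4.6 and 4.8 therefore give $\mathbb Ee_h^t(x)\ge-CH/K$ for every fixed $x$. The trajectory law of $\pi^*$ does not depend on the data, so
$$\sum_{t=1}^N\mathbb E[J^*-\nu V_1^t]\le\frac{H\log A}\eta+\frac{CNH^2}K\le CH^2\log A.$$
Sum Lemma 4.9 over the rounds and multiply by $3Ln$. The final incomplete round costs at most $3LnH$. Hence
$$\mathrm{Regret}(K)\le C\Big(LnH^2\log A+\frac{KH^2L^4d}n\Big)\le CL^{5/2}H^2\sqrt{dK\log A}.\qquad\square$$

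## F. Large Action Sets

Let $\Theta$ be the compact set of $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $p_\theta(x,\cdot)=\psi(x,\cdot)^\top\theta$ is a probability density for every $x$. Let $\mathcal C\subset\Theta$ be a minimal $\epsilon$-net, with $\epsilon=1/(2d^{3/2}K^2)$. Put $\gamma=1+\log(2HK|\mathcal C|)\le CdL$.

Before episode $k$, let $\Theta_h^k$ contain the $\theta\in\Theta$ whose log-likelihood on the past step-$h$ transitions is within $\gamma$ of the maximum. Let $\widehat r_h=r_h$ on the span of the past step-$h$ reward features, and $\widehat r_h=1$ elsewhere. The algorithm plays the greedy policy $\pi^k$ for
$$\overline Q_h=\widehat r_h+\max_{\theta\in\Theta_h^k}P_\theta\overline V_{h+1},\qquad\overline V_h=\max_a\overline Q_h,\qquad\overline V_{H+1}=0.$$

*Proof of Theorem 4.2.* **Confidence sets.** For $\theta'\in\mathcal C$, let $\overline p=p_{\theta'}+\epsilon\|\psi\|_2$. This function has mass at most $1+K^{-2}$, and it dominates $p_\theta$ whenever $\|\theta-\theta'\|_2\le\epsilon$. Over the observed step-$h$ transitions, the running products of
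$$\frac{\overline p/p_h}{1+K^{-2}}\qquad\text{and of}\qquad\frac{\sqrt{\overline p/p_h}}{\int\sqrt{\overline p\,p_h}\,ds'}$$
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-1/K$, all of them stay below $e^{\gamma-1}$.

The bound on the first product shows that $\mu_h\in\Theta_h^k$. For the second, use $\int\sqrt{\overline p\,p_h}\le1-\frac12\mathrm{Hel}^2(p_\theta,p_h)+1/K$. Members of $\Theta_h^k$ have log-likelihood at most $\gamma$ below that of $\mu_h$. Thus
$$\mu_h\in\Theta_h^k,\qquad\sum_{i<k}\mathrm{Hel}^2\big(p_\theta(x_h^i,\cdot),p_h(x_h^i,\cdot)\big)\le3\gamma\quad\text{for all }\theta\in\Theta_h^k.\tag{F.1}$$
Let $E_k$ be the event that (F.1) holds for all $h$. It is determined before episode $k$, and $\mathbb P(E_k^c)\le1/K$.

**Sum of widths.** Fix $h$. Let $\ell_h^k(x)=\max_{\theta\in\Theta_h^k}\mathrm{Hel}^2(p_\theta(x,\cdot),p_h(x,\cdot))$ and $B^2=1+12\gamma$. For the analysis only, define
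$$\Lambda_1=\frac I{4d},\qquad\Lambda_{k+1}=\Lambda_k+\Gamma_k,\qquad\Gamma_k=\int\frac{\psi\psi^\top}{p_h+B\|\psi\|_{\Lambda_k^{-1}}}(x_h^k,s')\,ds'.$$
With $f=p_\theta-p_h$, we have pointwise
$$\frac{f^2}{4(p_h+|f|)}\le\big(\sqrt{p_\theta}-\sqrt{p_h}\big)^2\le\frac{2f^2}{p_h+|f|}.\tag{F.2}$$
On $E_k$, every $\theta\in\Theta_h^k$ satisfies $\|\theta-\mu_h\|_{\Lambda_j}\le B$ for all $j\le k$, by induction on $j$. Indeed, the claim for $i<j$ gives $|f|\le B\|\psi\|_{\Lambda_i^{-1}}$. Then (F.1) and (F.2) give $\|\theta-\mu_h\|^2_{\Lambda_j}\le1+12\gamma$.

The upper bound in (F.2) is increasing in $|f|$, and $\mathrm{Hel}^2\le2$. Hence, on $E_k$,
$$\ell_h^k(x_h^k)\le2B^2\min\{1,\mathrm{tr}(\Lambda_k^{-1}\Gamma_k)\}\le4B^2\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.$$
Also $\|\Gamma_k\|\le2d^{3/2}\|\Lambda_k\|^{1/2}$, so $\|\Lambda_{K+1}\|^{1/2}\le1+Kd^{3/2}$. Therefore $\sum_k\mathbf 1_{E_k}\ell_h^k(x_h^k)\le Cd^2L^2$.

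**Regret.** On $E_k$, we have $\overline e_h=\overline Q_h-r_h-P_h\overline V_{h+1}\ge0$ and $V_h^*\le\overline V_h\le H$. Thus $J^*-J(\pi^k)\le\mathbb E_{\pi^k}\sum_h\overline e_h$. By Lemma H.1,
$$\overline e_h\le(\widehat r_h-r_h)+2\sqrt{\ell_h^k}\ \mathrm{sd}_{P_h}\overline V_{h+1}+H\ell_h^k.$$
The sequence $r+\overline e$ is $H$-summable. The martingale argument of Step 2 in Appendix E.1 gives $\mathbb E_{\pi^k}\sum_h\mathrm{Var}_{P_h}\overline V_{h+1}\le2H^2$. Each reward span grows at most $d$ times. Summing over episodes and applying Cauchy–Schwarz,
$$\mathrm{Regret}(K)\le C\big(dLH^{3/2}\sqrt K+d^2L^2H^2\big).$$
Regret is also at most $HK$, and $\min\{HK,d^2L^2H^2\}\le dLH^{3/2}\sqrt K$. □

## G. Lower Bound

*Proof of Theorem 4.3.* Put
$$H_0=\lfloor H/3\rfloor,\qquad m=\min\{d-1,\ H_0\lfloor\log_2A\rfloor\},\qquad I=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad\varepsilon=\min\Big\{\frac1{4m},\ \frac18\sqrt{\frac{H_0I}K}\Big\}.$$

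**Construction.** The initial state holds a uniformly drawn context $(j,i)\in\{H_0+1,\dots,2H_0\}\times\{1,\dots,I\}$. The state also records the step number and the first $H_0$ actions. These actions select $z\in\{-1,1\}^m$ through a fixed surjection, which exists because $A^{H_0}\ge2^m$.

Transitions are deterministic until the recorded step is $j$. The process then enters an absorbing rewarding state with probability $\frac12+\varepsilon\langle z,\vartheta_{j,i}\rangle$, and an absorbing unrewarding state otherwise. Here $\vartheta_{j,i}\in\{-1,1\}^m$ is unknown. The reward is the indicator of the rewarding state, which is linear in one feature.

Take $\mu_h=(1,\varepsilon\vartheta_{h,1},\dots,\varepsilon\vartheta_{h,I},0,\dots,0)$, with $\vartheta_{h,i}=0$ for $h\notin\{H_0+1,\dots,2H_0\}$. The first coordinate of $\psi$ is the kernel for $\varepsilon=0$. At the random transition, block $i$ of $\psi$ equals $z$ for the rewarding state and $-z$ for the unrewarding state. All other entries vanish. Then $\|\mu_h\|_2^2\le d$, and $\|\int\psi V\|_2^2\le1+m\le d$ for $V$ with values in $[0,1]$. Assumption 2.1 holds.

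**Analysis.** Each coordinate in which $z$ differs from $\vartheta_{j,i}$ costs $2\varepsilon(H-j)\ge2\varepsilon H_0$ in expected reward. Draw all signs independently and uniformly.

Consider two instances that differ in one sign of $\vartheta_{j,i}$. They differ only in episodes with context $(j,i)$, where their success probabilities lie in $[\frac14,\frac34]$ and differ by $2\varepsilon$. By the chain rule, the KL divergence between their histories is at most
$$\frac K{H_0I}\cdot\frac{(2\varepsilon)^2}{3/16}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. The current context is independent of the past, and the first $H_0$ steps reveal nothing about the signs. In every episode, each coordinate of $z$ is therefore wrong with probability at least $\frac14$. The average regret over the instances is at least
$$\frac{KH_0m\varepsilon}2=\min\Big\{\frac{H_0K}8,\ \frac{H_0^{3/2}}{16}\sqrt{Km\cdot mI}\Big\}.$$
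Finally, $H_0\ge H/5$, $mI\ge d/4$ and $m\ge c\min\{d,H\log A\}$. □

## H. Auxiliary Lemmas

**Lemma H.1** (Change of measure)**.** Let $P,P'$ have probability densities $p,p'$, and put $\alpha=\mathrm{Hel}(p,p')$. If $f$ takes values in an interval of length $B$, then
$$|Pf-P'f|\le2\alpha\,\mathrm{sd}_{P'}(f)+B\alpha^2,\qquad\mathrm{sd}_{P'}(f)\le\mathrm{sd}_P(f)+B\alpha.$$

*Proof.* For the first bound, integrate $f-P'f$ against
$$p-p'=2\sqrt{p'}\big(\sqrt p-\sqrt{p'}\big)+\big(\sqrt p-\sqrt{p'}\big)^2$$
and apply Cauchy–Schwarz. For the second, use $\mathrm{sd}_{P'}(f)\le\|(f-Pf)\sqrt{p'}\|_{L^2}$ and the triangle inequality. □

**Lemma H.2** (Summable sequences)**.** Let $x_1,\dots,x_H$ be a Markov chain. Call nonnegative functions $(f_h)$ *$B$-summable* if $\mathbb E[\sum_{j\ge h}f_j(x_j)\mid x_h=x]\le B$ for all $h$ and $x$. For such functions, and any $0\le Y_1\le\dots\le Y_H$ with $Y_h$ determined by $x_1,\dots,x_h$,
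$$\mathbb E\sum_hY_hf_h\le B\,\mathbb EY_H,\qquad\mathbb E\Big(\sum_hf_h\Big)^2\le2B\,\mathbb E\sum_hf_h.$$
The same bounds hold for the chain started at any step and pair.

*Proof.* With $Y_0=0$, write $\sum_hY_hf_h=\sum_h(Y_h-Y_{h-1})\sum_{j\ge h}f_j$, and condition the $h$-th term on $x_1,\dots,x_h$. For the second bound, take $Y_h=\sum_{j\le h}f_j$ and use $Y_H^2\le2\sum_hY_hf_h$. □
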